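\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\title{Lower Rank Approximations of Generic Matrix Polynomials:\\ Short Proofs and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giesbrecht, Haraldson and Labahn state that the nearest lower rank approximations of a real matrix polynomial exist, are isolated, and can be computed by a locally quadratically convergent iteration. Existence is correct whenever the problem is feasible. Isolation and convergence fail for a $2\times2$ input, so the result cannot be proved as stated. We give a short proof of a corrected version, for any affine structure and any target rank. For generic input there are finitely many local solutions. At each minimally embedded solution that has a Lagrange multiplier, second-order sufficiency then holds and the iteration converges quadratically from nearby starting points. When all coefficients up to the degree bound may be perturbed, a minimal embedding with a multiplier always exists. The generic statements come from a single consequence of Sard's theorem.
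\end{abstract}

\section{Introduction}

The rank of a matrix polynomial with inexact coefficients says little unless one also knows how small a perturbation can lower it. Given $A\in\RR[t]^{m\times n}$ and an integer $r$, one therefore asks for a nearest matrix polynomial $C$ of rank at most $n-r$. Here $C$ must keep a prescribed affine structure, such as a degree bound on each entry. Distance is measured in the Frobenius norm
\[
\Bigl\|\sum_k A_kt^k\Bigr\|^2=\sum_k\norm{A_k}_F^2 .
\]

The main result of \citet{GHL}, which we cite as GHL, is that this problem is well posed and can be solved by a Newton-type method.\footnote{Statement numbers, and our comments on those statements, refer to the arXiv version of December 2017.} Its parts are existence (their Theorem~2.9), separation and isolation of solutions (Theorem~3.4, Corollary~3.5), regularity and second-order sufficiency in a minimal embedding (Theorems~4.4 and~4.5, Corollary~4.6), and quadratic convergence (Theorem~4.7). Their introduction mentions generic behaviour and degenerate cases, but these statements have no genericity hypothesis.

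At that strength the result is false. A $2\times2$ rotation matrix has a whole circle of nearest singular matrices, each with a minimally embedded kernel vector (Example~\ref{ex:circle}). The claimed lower bound on the distance between local solutions fails even on an open set of pencils (Example~\ref{ex:open}). We prove the following instead, for every $r$ and every affine structure that contains a feasible point.
\begin{enumerate}
\item A nearest point exists for every input (Theorem~\ref{thm:exist}).
\item For generic input there are finitely many local solutions, and the objective grows quadratically around each (Theorem~\ref{thm:isol}).
\item For a fixed system of kernel equations and generic input, every minimally embedded local solution with a Lagrange multiplier is regular once redundant equations are removed, and satisfies second-order sufficiency (Theorems~\ref{thm:reg} and~\ref{thm:sosc}).
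\item Wherever second-order sufficiency holds, the iteration of GHL converges locally and quadratically to the solution and one of its multipliers (Theorem~\ref{thm:conv}).
\end{enumerate}
The minimal embedding and the multiplier in item~3 are also assumed by GHL. When all coefficients up to the degree bound may be perturbed, we prove that both exist, so only genericity remains (Corollary~\ref{cor:full}).

The proof rests on one observation: for generic $A$, each solution can be continued smoothly as $A$ moves. Comparing a solution with its continuation gives isolation. Differentiating the continuation gives regularity and second-order sufficiency, for all $r$ at once. We need no rank factorization, penalty function, or formula for the Jacobian or Hessian, and we use no lemma of GHL.

\subsection{Previous research}

The distance from a pencil to singularity was studied by \citet{BHM98}. GHL extend the kernel method of \citet{GHL17} to arbitrary rank. Recent methods include alternating least squares on generic factorizations \citep{DDDG26} and a Newton method for structured constant matrices \citep{GGPS26}.

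It is classical to apply Sard's theorem to a distance function \citep[\S6]{Mil63}, and \citet{OSS14} count the critical points of structured low-rank approximation for generic data. The closest work to ours is that of \citet{DIL16}. Item~2 follows from their Corollary~4.3, and we take from them the idea of studying generic minimizers through smooth selections. Their proof combines the dimension theorem for subdifferential graphs, a Sard theorem for set-valued maps with small graphs, and a theorem deriving quadratic growth from strong regularity. We avoid these three steps because our continuation need not be unique. Their results on multipliers, like those of \citet{SR79} and \citet{Nie14}, perturb the constraints as well as the objective. They do not directly give item~3, where the kernel equations are fixed and may be dependent.

The iteration is stabilized sequential quadratic programming, and item~4 is known \citep{Wri05,IS12}. GHL quote it from Wright. We include a short proof, which follows the usual strategy of comparing the residual with the distance to the stationary set. The surjectivity used in Theorem~\ref{thm:full} is a form of the rank property of trimmed Sylvester matrices in \citet{DV17}.

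\subsection{Outline}

Section~\ref{sec:prelim} contains the continuation lemma and the existence theorem. Section~\ref{sec:isol} treats isolation, and Section~\ref{sec:alg} treats the optimality conditions and the iteration. The counterexamples are in Section~\ref{sec:ex}.

\section{Preliminaries and Geometry}\label{sec:prelim}

Fix an affine space $\cS$ of real $m\times n$ matrix polynomials of degree at most $d$, and let $\cS_0$ be the linear space of differences of its elements. The constraints $\deg(C-A)_{ij}\le\deg A_{ij}$ give one such space. We call $\cS$ \emph{unstructured} if it consists of all matrices of degree at most $d$. Ranks of matrix polynomials are taken over $\RR(t)$. Fix $1\le r\le n$, and assume that
\[
X=\{C\in\cS:\rank C\le n-r\}
\]
is non-empty. This is automatic if $0\in\cS$.

\begin{problem}[Main Problem]\label{prb:main}
Given $A\in\cS$, minimize $\norm{C-A}^2$ over $C\in X$. A local minimizer is called a \emph{local solution}.
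\end{problem}

A property holds for \emph{generic} $A$ if it holds outside the zero set of a non-zero polynomial on $\cS$. Such inputs include an open dense set of full measure. A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. We use the following textbook facts.

\begin{fact}[{\citealp[Chapter~2]{BCR98}}]\label{fact:sa}
\leavevmode
\begin{enumerate}
\item[(i)] A set defined from semialgebraic sets by logical connectives and real quantifiers is semialgebraic.
\item[(ii)] A semialgebraic set is a finite union of smooth semialgebraic submanifolds. In particular, it is finite if it is countable.
\item[(iii)] A semialgebraic set with empty interior lies in the zero set of a non-zero polynomial.
\end{enumerate}
\end{fact}

\begin{fact}[\citealp{Sar42}]
For a $C^\infty$ map from a manifold to $\RR^s$, the image of the set where the derivative is not surjective has measure zero.
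\end{fact}

\begin{lemma}[Continuation]\label{lem:cont}
Let $K\subseteq\cS\times\RR^k$ be semialgebraic. For generic $A$ and every $y$ with $(A,y)\in K$, there is a smooth map $h\mapsto y_h$, defined near $0$ in $\cS_0$, such that $y_0=y$ and $(A+h,y_h)\in K$.
\end{lemma}
\begin{proof}
Write $K$ as a finite union of smooth semialgebraic manifolds and project each to $\cS$. The critical values of these projections form a set of measure zero by Sard's theorem. This set is semialgebraic by Fact~\ref{fact:sa}(i), so a generic $A$ avoids it by (iii). The projection of a manifold containing $(A,y)$ is then a submersion at that point, and so has a smooth local right inverse through it.
\end{proof}

\begin{theorem}[Existence]\label{thm:exist}
Problem~\ref{prb:main} has a global minimizer for every $A\in\cS$.
\end{theorem}
\begin{proof}
The set $X$ is closed, since it is defined by the vanishing of the coefficients of all minors of order $n-r+1$. Take $C_0\in X$ and minimize over the non-empty compact set $\{C\in X:\norm{C-A}\le\norm{C_0-A}\}$.
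\end{proof}

\section{Isolation of Solutions}\label{sec:isol}

To compare a solution $C$ with a competitor $Y$, we move the input a little in the direction $Y-C$.

\begin{theorem}[Generic Isolation]\label{thm:isol}
For generic $A$, Problem~\ref{prb:main} has finitely many local solutions. For each local solution $C$ there is a $c>0$ such that
\[
\norm{Y-A}^2\ge\norm{C-A}^2+c\norm{Y-C}^2
\quad\text{for all $Y\in X$ near $C$.}
\]
\end{theorem}
\begin{proof}
Let $K$ consist of the triples $(A,C,\rho)$ such that $C\in X$, $\rho>0$, and $\norm{C-A}\le\norm{Y-A}$ for all $Y\in X$ with $\norm{Y-C}<\rho$. This set is semialgebraic. For generic $A$, Lemma~\ref{lem:cont} continues any such triple to $(A+h,C_h,\rho_h)\in K$. Choose $\ell>0$ with $\norm{C_h-C}\le\ell\norm h$ for small $h$.

If $h$ is small and $Y\in X$ is near $C$, then $\norm{Y-C_h}<\rho_h$ and $\norm{C_h-C}<\rho$. Hence
\[
\norm{Y-A-h}^2\ge\norm{C_h-A-h}^2
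\quad\text{and}\quad
\norm{C_h-A}^2\ge\norm{C-A}^2 .
\]
Expanding the first inequality and adding the second gives
\[
\norm{Y-A}^2-\norm{C-A}^2\ge2\langle h,Y-C_h\rangle
\ge2\langle h,Y-C\rangle-2\ell\norm h^2 .
\]
The choice $h=(Y-C)/(2\ell)$ proves the growth bound with $c=1/(2\ell)$.

Each local solution is therefore the only minimizer on $X$ within some ball of rational centre and radius, in fixed coordinates on $\cS$. So the local solutions form a countable semialgebraic set, which is finite.
\end{proof}

\section{The Iterative Algorithm}\label{sec:alg}

\subsection{Minimal Systems and Lagrange Multipliers}

The algorithm of GHL enforces the rank bound through $r$ kernel vectors. A \emph{kernel system} consists of finite-dimensional real spaces $W_1,\dots,W_r\subseteq\RR[t]^{n\times1}$, with a linear or quadratic form $\nu_j$ on each $W_j$. The space $W_j$ records the allowed coefficients of the $j$th vector. The form $\nu_j$ normalizes that vector, for example by its squared norm or by a pivot coefficient. With $x=(C,b_1,\dots,b_r)\in\cS\times W_1\times\dots\times W_r$, the problem becomes
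\begin{equation}\label{eq:system}
\min\norm{C-A}^2\quad\text{subject to}\quad
Cb_j=0,\ \ \nu_j(b_j)=1\quad(1\le j\le r).
\end{equation}
Independence of the $b_j$ over $\RR(t)$ is an open condition. So a local solution $C$ of Problem~\ref{prb:main}, together with independent $b_j$ satisfying the constraints, is a local minimizer of \eqref{eq:system}.

Let $d_j$ be the largest degree in $W_j$. Let $g(x)$ list, for each $j$, the coefficients of $Cb_j$ up to degree $d+d_j$ and the number $\nu_j(b_j)-1$. In orthonormal coordinates, put
\[
L(x,\lambda)=\norm{C-A}^2+\lambda^Tg(x),\qquad
J=g'(x),\qquad H=\nabla^2_{xx}L(x,\lambda).
\]
We call $(x,\lambda)$ \emph{stationary}, and $\lambda$ a \emph{multiplier} for $x$, if $\nabla L(x,\lambda)=0$. \emph{Second-order sufficiency} means that, in addition, $p^THp>0$ for all non-zero $p\in\ker J$.

\begin{definition}[Minimal Embedding]
A feasible point $x$ of \eqref{eq:system} is \emph{minimally embedded} if $\{w\in W_j:Cw=0\}=\RR b_j$ for every $j$.
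\end{definition}

GHL also require primitive $b_j$ in their theorems, which we do not need. Write a direction in $x$-space as $p=(p_C,p_1,\dots,p_r)$. At a minimally embedded point,
\begin{equation}\label{eq:inj}
Jp=0\ \text{ and }\ p_C=0\quad\Longrightarrow\quad p=0 .
\end{equation}
Indeed, $Cp_j=0$ gives $p_j=\alpha_jb_j$, and the linearized normalization reads $\alpha_j\deg\nu_j=0$.

\begin{lemma}\label{lem:key}
Fix a kernel system. For generic $A$, every minimally embedded stationary point $(x,\lambda)$ has the following property. There is a smooth family of feasible points $x_h$, for $h$ near $0$ in $\cS_0$, with $x_0=x$, whose derivative $D$ at $0$ satisfies
\[
\range D=\ker J,\qquad D^TH\text{ is injective on }\ker J .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cont} to $K=\{(A,x,\lambda):\nabla L=0\}$. This gives stationary points $(x_h,\lambda_h)$ for the inputs $A+h$. Let $\Lambda$ be the derivative of $\lambda_h$ at $0$. Differentiating the stationarity equations gives
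\[
HDh+J^T\Lambda h=(2h,0,\dots,0),\qquad JDh=0\qquad(h\in\cS_0).
\]
Pair the first equation with $p\in\ker J$ to obtain $D^THp=2p_C$. By \eqref{eq:inj}, $D^TH$ is injective on $\ker J$, and so $\rank D\ge\dim\ker J$. The second equation says that $\range D\subseteq\ker J$, so these spaces are equal.
\end{proof}

\subsection{The Jacobian}

The rows of $J$ may be dependent, and GHL discard redundant equations by convention. For generic input, doing so gives full row rank.

\begin{theorem}[Generic Regularity]\label{thm:reg}
Fix a kernel system, let $A$ be generic, and let $(x,\lambda)$ be a minimally embedded stationary point. Choose a maximal set of constraints whose gradients at $x$ are independent. Near $x$, these constraints imply all the others.
\end{theorem}
\begin{proof}
Near $x$ the chosen constraints define a manifold with tangent space $\ker J$ at $x$. By Lemma~\ref{lem:key}, the map $h\mapsto x_h$ into this manifold is a submersion at $0$. Its image consists of feasible points and contains a neighbourhood of $x$ in the manifold.
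\end{proof}

In the unstructured case no equation needs to be discarded, and the embedding and multiplier can be constructed. This is needed only for Corollary~\ref{cor:full}. A \emph{minimal basis} of a subspace of $\RR(t)^n$ is a polynomial basis with the least sum of degrees.

\begin{fact}[\citealp{For75}]\label{fact:forney}
If the columns of $B$ form a minimal basis, then their leading coefficient vectors are linearly independent and $B$ has a polynomial left inverse.
\end{fact}

\begin{theorem}[Existence of Multipliers]\label{thm:full}
Let $\cS$ be unstructured and $A\notin X$. Every local solution $C$ extends to a minimally embedded local minimizer $x$ of a kernel system in which $J$ has full row rank. Hence $x$ has a unique multiplier. The system can be chosen from a finite list that does not depend on $A$.
\end{theorem}
\begin{proof}
First, $\rank C=n-r$. Otherwise we could move one entry of $C$ slightly towards $A$, which raises the rank by at most one and lowers the distance.

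Choose a minimal basis $B=(b_1,\dots,b_r)$ of $\ker C$ with as few non-zero coefficients as possible, scaled so that $\norm{b_j}=1$. Let $W_j$ consist of the vectors whose coefficient support lies in that of $b_j$, and let $\nu_j=\norm{\cdot}^2$. Cramer's rule gives a kernel basis of degree at most $nd$. So $\sum d_j\le rnd$, and only finitely many systems arise.

Suppose that $W_j\cap\ker C$ has real dimension at least two. Each vector in a reduced echelon basis of it then has smaller support than $b_j$. One of these vectors lies outside the $\RR(t)$-span of the other $b_i$, because $b_j$ does. It can replace $b_j$ without raising the degree, contrary to the choice of $B$. Thus $x$ is minimally embedded.

The normalization rows of $J$ are independent and vanish in the $C$-variables. For full row rank it therefore suffices, treating each row of $C$ separately, to show the following. Every polynomial row $y$ with $\deg y_j\le d+d_j$ equals $aB$ for some polynomial row $a$ of degree at most $d$.

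Start with $n-r$ independent rows of $C$. While their leading coefficient vectors are dependent, use a dependence to lower the degree of a highest-degree row involved in it. This ends with rows $c_i$ of degree at most $d$ that satisfy $c_iB=0$ and have independent leading vectors. By Fact~\ref{fact:forney}, these $n-r$ vectors span the annihilator of the leading vectors of the $b_j$.

Since $B$ has a polynomial left inverse, $aB=y$ has a polynomial solution. Take one of least degree $k$. If $k>d$, the coefficient of $t^{k+d_j}$ in $ab_j$ is zero for each $j$, so the leading vector of $a$ lies in that annihilator. Subtracting a real combination of the rows $t^{k-\deg c_i}c_i$ then lowers the degree of $a$, a contradiction.
\end{proof}

\subsection{The Hessian}

\begin{theorem}[Generic Second-Order Sufficiency]\label{thm:sosc}
Fix a kernel system and let $A$ be generic. If $x$ is a minimally embedded local minimizer of \eqref{eq:system} and $\lambda$ is any multiplier for $x$, then second-order sufficiency holds at $(x,\lambda)$.
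\end{theorem}
\begin{proof}
Take $x_h$ and $D$ from Lemma~\ref{lem:key}, and keep $A$ and $\lambda$ fixed. Since $x_h$ is feasible, $L(x_h,\lambda)$ equals the objective at $x_h$, and so has a local minimum at $h=0$. Its Hessian there is $D^THD$, because $\nabla_xL=0$. Hence $H$ is positive semidefinite on $\range D=\ker J$. If $p\in\ker J$ and $p^THp=0$, semidefiniteness gives $q^THp=0$ for all $q\in\ker J$. Then $D^THp=0$, so $p=0$.
\end{proof}

\subsection{Convergence of Post-Refinement}

Write $z=(x,\lambda)$ and $F=\nabla L$. The iteration of GHL is
\begin{equation}\label{eq:iter}
z^+=z-M^{-1}F(z),\qquad
M=\begin{pmatrix}H&J^T\\ J&-\mu I\end{pmatrix},\qquad
\mu=\norm{F(z)}_1,
\end{equation}
with $H$ and $J$ evaluated at $z$. If $F(z)=0$, we set $z^+=z$.

\begin{theorem}[Quadratic Convergence]\label{thm:conv}
Suppose that second-order sufficiency holds at $z^*=(x^*,\lambda^*)$. From every starting point close enough to $z^*$, the iteration \eqref{eq:iter} is well defined and converges Q-quadratically to $(x^*,\lambda^\infty)$, where $\lambda^\infty$ is a multiplier for $x^*$. If $J$ has full row rank at $x^*$, then $\lambda^\infty=\lambda^*$.
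\end{theorem}
\begin{proof}
Stars denote values at $z^*$. We write $\lesssim$ for an inequality up to a constant that is uniform near $z^*$. Put $N=\{0\}\times\ker J_*^T$, so that $F$ vanishes on $z^*+N$. If $H_*p+J_*^Tq=0$ and $J_*p=0$, then $p^TH_*p=0$, so $p=0$. Hence $\ker F'(z^*)=N$. Both $F'(z)$ and $M$ tend to $F'(z^*)$ as $z\to z^*$, so both are uniformly bounded below on $N^\perp$ near $z^*$.

Let $\bar z$ be the orthogonal projection of $z$ onto $z^*+N$, and suppose that $e=\norm{z-\bar z}>0$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
F(z)=F'(z)(z-\bar z)+O(e^2),\qquad\text{and hence}\qquad e\lesssim\mu\lesssim e .
\end{equation}

Split any vector as $w=u+v$, with $u\perp N$ and $v=(0,q)\in N$. Then $Mv=((J-J_*)^Tq,-\mu q)$. Since $\norm{x-x^*}\le e$, we have $\norm{Mv}\lesssim e\norm v$. By the symmetry of $M$,
\[
\mu\norm v^2=-v^TMv=(Mv)^Tu-v^TMw,
\qquad\text{so}\qquad
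e\norm v\lesssim e\norm u+\norm{Mw}.
\]
Also $\norm u\lesssim\norm{Mu}\lesssim\norm{Mw}+e\norm v$. For small $e$ these combine to give
\begin{equation}\label{eq:bound}
\norm u+e\norm v\lesssim\norm{Mw}.
\end{equation}
In particular, $M$ is invertible.

Now take $w=z^+-\bar z$. By \eqref{eq:taylor}, $Mw=M(z-\bar z)-F(z)=O(e^2)$. By \eqref{eq:bound}, the distance from $z^+$ to $z^*+N$ is $e^+=\norm u\lesssim e^2$, and $\norm{z^+-z}\le\norm w+e\lesssim e$.

For a close enough start $z^0$, the distances $e_k$ thus at least halve at each step, and the total length of the steps is $O(e_0)$. By induction the iterates stay where the estimates hold. They converge to some $z^\infty\in z^*+N$, and
\[
\norm{z^{k+1}-z^\infty}\lesssim e_{k+1}\lesssim e_k^2\le\norm{z^k-z^\infty}^2 .
\]
If $J_*$ has full row rank, then $N=0$ and $z^\infty=z^*$.
\end{proof}

\begin{corollary}\label{cor:full}
Let $\cS$ be unstructured and let $A\notin X$ be generic. Each of the finitely many local solutions has a minimal embedding $x^*$ with a Jacobian of full row rank and a unique multiplier $\lambda^*$. Second-order sufficiency holds there, and \eqref{eq:iter} converges quadratically to $(x^*,\lambda^*)$ from all nearby starting points.
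\end{corollary}
\begin{proof}
Choose $A$ generic for Theorem~\ref{thm:isol}, and for Theorem~\ref{thm:sosc} in each of the finitely many systems of Theorem~\ref{thm:full}. Then apply Theorem~\ref{thm:conv}.
\end{proof}

\section{Examples and Comparison}\label{sec:ex}

The following examples explain the hypotheses above. All have $m=n=2$ and $r=1$. Let $\widehat A$ be the matrix of $b\mapsto Ab$ on vectors of degree at most $nd$. Theorem~3.4 of GHL, which they also assert for the other formulations of the problem, bounds the distance between distinct local solutions by
\begin{equation}\label{eq:sep}
\norm{\widehat C-\widehat{C'}}_2\ge\sigma_{\min}(\widehat A).
\end{equation}

\begin{example}[Genericity is needed]\label{ex:circle}
We use the familiar non-uniqueness of a truncated singular value decomposition at a repeated singular value. For any $d\ge0$ and unit $u\in\RR^2$, let
\[
Q=\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix},\qquad
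A=t^dQ,\qquad C_u=t^dQ(I-uu^T).
\]
Every entry of $A$ has degree $d$, so the entrywise degree bounds give the unstructured space. If $C$ is singular, its coefficient $C_d$ has a unit kernel vector $v$, and $\norm{A-C}\ge\norm{(Q-C_d)v}=1$. Each $C_u$ attains this bound. The global minimizers thus contain a circle, and \eqref{eq:sep} fails since $\sigma_{\min}(\widehat A)=1$.

These points also meet the first-order hypothesis in Theorem~3.4 of GHL. For $d=0$ and a unit vector $v\perp u$, write $C_u=UV$ with $U=Qv$ and $V=v^T$. Then $U^TU=1$, $V=U^TA$ and $(A-UV)V^T=0$. The proof in GHL takes the eigenvalues of $U^TU'U'^TU$, for two such factors $U,U'$, to be $0$ or $\pm1$. They are squared cosines of principal angles, and can lie anywhere in $[0,1]$.

For any $d$, take $W_1=\RR^2$ and $\nu_1=\norm\cdot^2$. The point $(C_u,u)$ is minimally embedded and $u$ is primitive. It is stationary, with multiplier $t^dQu$ for $Cb=0$ and multiplier $0$ for the normalization. Differentiating along this curve of stationary points gives $p\ne0$ with $Jp=0$ and $Hp\in\range J^T$. Thus $p^THp=0$, contrary to Theorem~4.5 of GHL. An iteration started at a neighbouring point of the curve stays there, so their Theorem~4.7 also needs a further hypothesis. Scaling $A$ gives the same failures arbitrarily close to a singular matrix.
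\end{example}

\begin{example}[The separation bound is not generic]\label{ex:open}
Let $\cS$ be the space of all $2\times2$ pencils. A pencil of rank one factors as $pq^T$ with $\deg p+\deg q\le1$. Hence $X=X_R\cup X_L$, where $X_R$ and $X_L$ are the closed sets of pencils with a non-zero constant right or left kernel vector. The point of $X_R$ nearest to $A$ is $A(I-vv^T)$, where $v$ is a unit eigenvector for the least eigenvalue of $A_0^TA_0+A_1^TA_1$. Transposition gives the nearest point of $X_L$. For $0<\varepsilon<1/2$ we obtain
\[
A=\begin{pmatrix}2&\varepsilon t\\ \varepsilon t&1\end{pmatrix},\qquad
C_R=\begin{pmatrix}2&0\\ \varepsilon t&0\end{pmatrix},\qquad
C_L=\begin{pmatrix}2&\varepsilon t\\0&0\end{pmatrix}.
\]
Since $C_R\notin X_L$ and $C_L\notin X_R$, both are local solutions of Problem~\ref{prb:main}. However,
\[
\norm{\widehat{C_R}-\widehat{C_L}}_2=\varepsilon<1-\varepsilon\le\sigma_{\min}(\widehat A).
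\]
Both eigenvalue problems have the matrix $\diag(4+\varepsilon^2,1+\varepsilon^2)$, whose eigenvalues are simple. So $C_R$ and $C_L$ vary continuously with $A$, and \eqref{eq:sep} fails for local solutions on a whole neighbourhood of $A$.
\end{example}

\begin{example}[A multiplier need not exist]\label{ex:mult}
Let $E=\left(\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right)$ and $\cS=\{sI+E:s\in\RR\}$. Since $\det(sI+E)=s^2$, we have $X=\{E\}$. The kernel vector $b=(1,1)^T/\sqrt2$ is minimally embedded for $W_1=\RR^2$ and $\nu_1=\norm\cdot^2$. For $A=aI+E$, a multiplier $(y,\eta)$ would satisfy
\[
E^Ty+2\eta b=0,\qquad y^Tb=4a .
\]
The first equation forces $\eta=0$ and $y_1+y_2=0$, so $a=0$. No non-singular input in this structure has a multiplier in this system.
\end{example}

\section{Conclusions and Future Work}

Nearest lower rank approximations exist whenever the structure is feasible, but they need not be isolated. For generic input, the continuation lemma gives isolation. At minimally embedded solutions with a multiplier it also gives regularity and second-order sufficiency, and hence local quadratic convergence.

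Suitable multipliers exist in the unstructured case and can fail to exist for an affine structure. We have not determined whether they exist generically for every pattern of entrywise degree bounds. It would also be useful to have a computable bound on the radius of convergence, since \eqref{eq:sep} cannot be relied on to separate solutions.

\begin{thebibliography}{99}

\bibitem[Bochnak et~al.(1998)]{BCR98}
Bochnak, J., Coste, M., Roy, M.-F., 1998. \emph{Real Algebraic Geometry}. Springer.

\bibitem[Byers et~al.(1998)]{BHM98}
Byers, R., He, C., Mehrmann, V., 1998. Where is the nearest non-regular pencil? \emph{Linear Algebra Appl.} 285, 81--105.

\bibitem[Das et~al.(2026)]{DDDG26}
Das, S., Dmytryshyn, A., Dopico, F.M., Gulliksson, M., 2026. Generic factorizations and alternating direction method for fixed-rank approximation of matrix polynomials. arXiv:2611.04799.

\bibitem[Dopico and Van~Dooren(2017)]{DV17}
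Dopico, F.M., Van Dooren, P., 2017. Robustness and perturbations of minimal bases II: The case with given row degrees. arXiv:1712.03816.

\bibitem[Drusvyatskiy et~al.(2016)]{DIL16}
Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S., 2016. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.} 26, 513--534. Numbering as in arXiv:1504.07694.

\bibitem[Forney(1975)]{For75}
Forney, G.D., Jr., 1975. Minimal bases of rational vector spaces, with applications to multivariable linear systems. \emph{SIAM J. Control} 13, 493--520.

\bibitem[Giesbrecht et~al.(2017)]{GHL17}
Giesbrecht, M., Haraldson, J., Labahn, G., 2017. Computing the nearest rank-deficient matrix polynomial. In: \emph{Proc. ISSAC 2017}, 181--188.

\bibitem[Giesbrecht et~al.(2020)]{GHL}
Giesbrecht, M., Haraldson, J., Labahn, G., 2020. Computing lower rank approximations of matrix polynomials. \emph{J. Symbolic Comput.} 98, 225--245. arXiv:1712.04007.

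\bibitem[Gnazzo et~al.(2026)]{GGPS26}
Gnazzo, M., Guglielmi, N., Poloni, F., Sicilia, S., 2026. Structured distance to singularity as a nonlinear system of equations. arXiv:2603.05419.

\bibitem[Izmailov and Solodov(2012)]{IS12}
Izmailov, A.F., Solodov, M.V., 2012. Stabilized SQP revisited. \emph{Math. Program.} 133, 93--120.

\bibitem[Milnor(1963)]{Mil63}
Milnor, J., 1963. \emph{Morse Theory}. Princeton University Press.

\bibitem[Nie(2014)]{Nie14}
Nie, J., 2014. Optimality conditions and finite convergence of Lasserre's hierarchy. \emph{Math. Program.} 146, 97--121.

\bibitem[Ottaviani et~al.(2014)]{OSS14}
Ottaviani, G., Spaenlehauer, P.-J., Sturmfels, B., 2014. Exact solutions in structured low-rank approximation. \emph{SIAM J. Matrix Anal. Appl.} 35, 1521--1542.

\bibitem[Sard(1942)]{Sar42}
Sard, A., 1942. The measure of the critical values of differentiable maps. \emph{Bull. Amer. Math. Soc.} 48, 883--890.

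\bibitem[Spingarn and Rockafellar(1979)]{SR79}
Spingarn, J.E., Rockafellar, R.T., 1979. The generic nature of optimality conditions in nonlinear programming. \emph{Math. Oper. Res.} 4, 425--430.

\bibitem[Wright(2005)]{Wri05}
Wright, S.J., 2005. An algorithm for degenerate nonlinear programming with rapid local convergence. \emph{SIAM J. Optim.} 15, 673--696.

\end{thebibliography}
\end{document}
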